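\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\peq}{p_{eq}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Velocity Autocorrelation Determines a Generic\\ Periodic Potential in Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
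\maketitle

\begin{abstract}
This paper shows that linear response statistics can identify a Langevin model whose potential is not restricted to a parametric family. We consider a particle of unit mass in a smooth periodic potential, in any dimension, with a known period lattice. For every potential in a dense $G_\delta$ set, and at every friction and temperature, the velocity autocorrelation matrix determines the friction, the temperature and the potential. The potential is determined among all smooth potentials with the same periods, up to a translation, the reflection $x\mapsto -x$ and an additive constant. Only the derivatives of the autocorrelation at time zero are used, and no statistics of the position are needed. The proof perturbs the potential by an exponentially small wave packet and analyzes the derivatives whose order is comparable to its wave number.
\end{abstract}

\section{Introduction}\label{intro}

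A stochastic model is often calibrated by asking that it react to a small external force in the same way as the system it describes \cite{mg,mq}. Fluctuation-dissipation theory (FDT) makes this practical, because it expresses the reaction through a time correlation function at equilibrium \cite{kubo}. Harlim, Li and Zhang \cite{hlz} built an estimation method on this principle. They match \emph{essential statistics}, which are derivatives of the response operator at a few times, starting with $t=0$. Their central concern was consistency: when the fitted family contains the true model, matching should return that model. They proved consistency for linear equations and examined two nonlinear examples. One of these is a Langevin particle in a three-parameter Morse potential, for which the response statistics are combined with the mean and variance of the position. A numerical solver and an extension to imperfect models, again with finitely many parameters, followed in \cite{zlh,zhl}.

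For Langevin dynamics, the response of the mean velocity to a uniform force is given by the velocity autocorrelation, whose Laplace transform is proportional to the frequency-dependent mobility \cite{risken}. The question behind the example in \cite{hlz} is whether this one matrix-valued function of time determines the force field. There are reasons for doubt. The data contain no spatial variable. Each derivative at $t=0$ is only a Gibbs average of a polynomial in the derivatives of the potential. For a weak potential, the leading correction to the free autocorrelation does not depend on the phases of its Fourier coefficients.

The nonparametric results known to us use richer data. These include the transition kernel \cite{ghr,nickl}, the stationary density \cite{ll,sd}, and the evolving density from a generic initial law \cite{yl}. The closest question is that of Wolansky \cite{wol}, who asked what the mean current of a one-dimensional overdamped particle reveals about a periodic potential when it is known for all applied forces and all temperatures. Generic determination up to reflections is also a theme of inverse spectral theory. For example, Wei \cite{wei} obtains it from the spectrum as a function of the semiclassical parameter. In our problem the friction and the temperature are fixed, and the generator is neither elliptic nor self-adjoint. We are not aware of an earlier nonparametric uniqueness theorem for the velocity autocorrelation.

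The goal of this paper is to prove one. Theorem~\ref{main} states that, for a generic smooth periodic potential in the sense of Baire category, the essential statistics at $t=0$ determine the Langevin model up to translation and point reflection. The competing potential can be any smooth function with the same period lattice. Neither potential has to be small or analytic, and zero friction is allowed.

The idea is to use the freedom in a genericity argument as a probe. We add to the true potential a wave packet of wave number $N$ and amplitude $e^{-bN}$. The statistics of order proportional to $N$ then force any competitor to contain a packet at the same wave vector. As $N\to\infty$, these statistics converge to an explicit functional of the packet envelope and of the averages of the potential over complex line segments. Analytic continuation in the length of the segment separates the envelope from the potential. Three ingredients have well-known precedents. The weighted estimate of Section~\ref{sec:reg} follows the Gevrey norm method of Foias and Temam \cite{ft}. Line integrals of the potential arise similarly in high-energy classical scattering \cite{nov}. The last step uses the cosine invariants of crystallography \cite{hau}.

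The paper is arranged as follows. Section~\ref{sec:model} reviews the model and its response operator. Section~\ref{sec:main} states the main result and reduces it to a proposition on wave packets. Section~\ref{sec:high} estimates the essential statistics uniformly in their order, and Section~\ref{sec:packet} proves the proposition. Section~\ref{sec:end} discusses the limits of the result. Two appendices contain computations used in the main text.

\section{A brief overview of the Langevin response operator}\label{sec:model}

Fix a lattice $\Gamma\subset\RR^n$, $n\ge1$, and give $\TT=\RR^n/\Gamma$ its normalized Lebesgue measure. Let $\Gamma^*$ be the set of $k$ for which $e_k(x)=e^{ik\cdot x}$ is $\Gamma$-periodic. We write $h[k]=\int_\TT h\,e_{-k}\,dx$ for Fourier coefficients and $\langle k\rangle=(1+|k|^2)^{1/2}$. Since additive constants do not affect the dynamics, we take potentials from the Fr\'echet space $\cU$ of real $C^\infty$ functions on $\TT$ with mean zero.

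A model is a triple $\theta=(U,\gamma,T)\in\cU\times[0,\infty)\times(0,\infty)$. With the mass and Boltzmann's constant set to one, its dynamics is
\begin{equation}\label{lan}
dx=v\,dt,\qquad dv=-\big(\nabla U(x)+\gamma v\big)\,dt+\sqrt{2\gamma T}\,dW_t .
\end{equation}
We start it from the invariant density $\peq\propto\exp(-(U(x)+|v|^2/2)/T)$. If a small uniform force $\delta f(t)$ is applied, the FDT gives the first-order change of the mean velocity as $T^{-1}\int_0^tk_A(t-t')\delta f(t')\,dt'$, where
\begin{equation}\label{vacf}
k_A(t;\theta)=\EE_{\peq}[v(t)\otimes v(0)].
\end{equation}
In \cite{hlz}, the true and the fitted correlations are both divided by the true temperature. Matching their response operators is therefore the same as matching \eqref{vacf}.

The generator
\[
\cL=v\cdot\nabla_x-(\nabla U+\gamma v)\cdot\nabla_v+\gamma T\Delta_v
\]
preserves the space of polynomials in $v$ with smooth periodic coefficients. By Dynkin's formula, $k_A$ is smooth on $[0,\infty)$, and the essential statistics at $t=0$ are
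\[
M_i(\theta)=k_A^{(i)}(0;\theta)=\EE_{\peq}[\cL^iv\otimes v],\qquad i\ge0.
\]
They depend continuously on $\theta$. The first two are
\begin{equation}\label{M01}
M_0=TI,\qquad M_1=-\gamma TI .
\end{equation}
Rescaling time and velocity gives
\begin{equation}\label{scale}
k_A(t;U,\gamma,T)=T\,k_A\big(\sqrt T\,t;\,U/T,\gamma/\sqrt T,1\big).
\end{equation}
Finally, the maps $(x,v)\mapsto(\pm x+x_0,\pm v)$ show that $k_A$ is unchanged when $U(x)$ is replaced by $U(\pm x+x_0)$.

\section{The identifiability problem}\label{sec:main}

\subsection{Consistency without a parametric form}

\begin{definition}
Two models $\theta$ and $\tilde\theta$ are \emph{equivalent} if $\tilde\gamma=\gamma$, $\tilde T=T$, and $\tilde U(x)=U(\pm x+x_0)$ for some sign and some $x_0\in\TT$.
\end{definition}

\begin{theorem}\label{main}
There is a dense $G_\delta$ set $\cG\subset\cU$ with the following property. Let $\theta=(U,\gamma,T)$ with $U\in\cG$, $\gamma\ge0$ and $T>0$, and let $\tilde\theta$ be any model on the same torus. If
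\[
M_i(\tilde\theta)=M_i(\theta)\qquad\text{for all } i\ge0,
\]
then $\tilde\theta$ is equivalent to $\theta$. In particular, this holds if the two velocity autocorrelation matrices agree on some interval $[0,t_0]$, $t_0>0$.
\end{theorem}

The reflection is the counterpart of the sign ambiguity found for the triad model in \cite[Proposition~1]{hlz}. Genericity cannot simply be dropped. On $\RR^2/2\pi\ZZ^2$, the potentials $h(x_1)+h(x_2)$ and $h(x_1)+h(-x_2)$ have the same diagonal $k_A$. They are not equivalent unless $h$ has a reflection symmetry.

The theorem shows that fitting finitely many statistics is consistent as their number grows, whether one uses derivatives at zero or values at small lags.

\begin{corollary}\label{cor}
Let $\theta$ be as in Theorem~\ref{main}, let $\Theta$ be a compact set of models, and let $\mathcal N$ be an open set containing all models equivalent to $\theta$. There are $i_0$ and $\delta>0$ such that every $\tilde\theta\in\Theta$ with
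\[
|M_i(\tilde\theta)-M_i(\theta)|\le\delta\qquad(0\le i\le i_0)
\]
belongs to $\mathcal N$. The same is true with $k_A(t_i)$ in place of $M_i$, for any fixed sequence of positive times $t_i\to0$.
\end{corollary}

\begin{proof}
Otherwise compactness gives $\tilde\theta\in\Theta\setminus\mathcal N$ for which all the statistics in question agree with those of $\theta$. Here we use that $k_A(t;\theta)$ is continuous in $\theta$, as follows from Gronwall's inequality. Two smooth functions that agree along $t_i\to0$ have the same derivatives at zero. In both cases we contradict Theorem~\ref{main}.
\end{proof}

\subsection{Reduction to a wave packet test}

Fix an integer $r_0>n/2+1$. For $R\ge1$, we say that $\tilde U\in\cU$ is an \emph{$R$-competitor} of $U\in\cU$ if $\|\tilde U\|_{H^{r_0}}\le R$ and there are $\gamma\in[0,R]$ and $T\in[1/R,R]$ with $M_i(\tilde U,\gamma,T)=M_i(U,\gamma,T)$ for all $i$.

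Fix also a Diophantine unit vector $\omega$, so that $1/|\omega\cdot k|$ is finite and polynomially bounded on $\Gamma^*\setminus\{0\}$. Almost every unit vector has this property, and for $n=1$ we take $\omega=1$. To each $U\in\cU$ we associate the solution $\Phi\in\cU$ of $\omega\cdot\nabla\Phi=U$, that is,
\[
\Phi[k]=\frac{U[k]}{i\,\omega\cdot k},\qquad k\neq0 .
\]
In the same way $\tilde\Phi$ is associated with $\tilde U$. When $k$, $l$ and $k+l$ are nonzero, let
\[
\tau_U(k,l)=\Re\big(U[k]\,U[l]\,\overline{U[k+l]}\big).
\]

The theorem rests on three statements. They are proved in Section~\ref{sec:reg}, Section~\ref{sec:packet} and Appendix~B, respectively.

\begin{lemma}\label{compact}
Suppose that $U_\nu\to U$ in $\cU$ and that $\tilde U_\nu$ is an $R$-competitor of $U_\nu$. Then a subsequence of $\tilde U_\nu$ converges in $\cU$ to an $R$-competitor of $U$.
\end{lemma}

\begin{proposition}\label{test}
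Let $R\ge1$, let $U\in\cU$ be a trigonometric polynomial, and let $\varphi$ be a complex trigonometric polynomial. There is a sequence $U_\nu\to U$ in $\cU$ with the following property. If, along a subsequence, $R$-competitors $\tilde U_\nu$ of $U_\nu$ converge in $\cU$ to $\tilde U$, then there is a trigonometric polynomial $\tilde\varphi$ such that
\begin{align}
|\tilde\varphi[k]|&=|\varphi[k]| &&\text{for all }k,\label{t0}\\
\Im\big(\overline{\tilde\varphi[k]}\,(\tilde\varphi\tilde\Phi)[k]\big)&=\Im\big(\overline{\varphi[k]}\,(\varphi\Phi)[k]\big)&&\text{for all }k,\label{t1}\\
|(\tilde\varphi\tilde\Phi)[k]|&=|(\varphi\Phi)[k]| &&\text{whenever }\varphi[k]=0.\label{t2}
\end{align}
\end{proposition}

Call $U\in\cU$ \emph{nondegenerate} if $U[k]\neq0$ for all $k\ne0$ and no nontrivial finite integer combination of the phases $\arg U[k]$, with one $k$ taken from each pair $\pm k$, lies in $2\pi\ZZ$.

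\begin{lemma}\label{phase}
Let $U$ be nondegenerate. If $\tilde U\in\cU$ satisfies $|\tilde U[k]|=|U[k]|$ for all $k$ and $\tau_{\tilde U}=\tau_U$, then $\tilde U(x)=U(\pm x+x_0)$ for some sign and some $x_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
For an integer $R\ge1$ and $k\neq0$, let $E_{R,k}$ be the set of $U$ that have an $R$-competitor with
\begin{equation}\label{bad1}
\big|\,|\tilde U[k]|-|U[k]|\,\big|\ge1/R .
\end{equation}
This set is closed by Lemma~\ref{compact}. Suppose that its interior is not empty, and pick a trigonometric polynomial $U$ in the interior. Apply Proposition~\ref{test} with $\varphi=1$. For large $\nu$ we have $U_\nu\in E_{R,k}$. By Lemma~\ref{compact}, the corresponding competitors have a limit point $\tilde U$, and it satisfies \eqref{bad1}. But $\tilde\varphi$ is a unimodular constant by \eqref{t0}, so \eqref{t2} gives $|\tilde U[k]|=|U[k]|$. Hence $E_{R,k}$ is nowhere dense.

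Next let $E_{R,k,l}$ be the set of $U$ that have an $R$-competitor with
\begin{equation}\label{bad2}
|\tilde U[k']|=|U[k']|\ \text{ for all }k',\qquad |\tau_{\tilde U}(k,l)-\tau_U(k,l)|\ge1/R .
\end{equation}
It is again closed. Suppose that its interior contains a trigonometric polynomial $U$, and repeat the argument with $\varphi=1+U[l]e_l$. We obtain $\tilde U$ and $\tilde\varphi$ satisfying \eqref{t0}--\eqref{t2} and \eqref{bad2}. After multiplication by a unimodular constant, $\tilde\varphi=1+ze_l$ with $|z|=|U[l]|=|\tilde U[l]|$. At the wave vector $0$, equation \eqref{t1} reads
\[
\Re\big(z\,\overline{\tilde U[l]}\big)=|U[l]|^2,
\]
and therefore $z=\tilde U[l]$. At the wave vector $k+l$, equation \eqref{t2} now says that
\[
\left|\frac{U[k+l]}{\omega\cdot(k+l)}+\frac{U[l]\,U[k]}{\omega\cdot k}\right|
\]
is unchanged when $U$ is replaced by $\tilde U$. Expanding the square gives $\tau_{\tilde U}(k,l)=\tau_U(k,l)$, contrary to \eqref{bad2}. Hence $E_{R,k,l}$ is nowhere dense as well.

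Nondegeneracy is a countable collection of open dense conditions. Let $\cG$ consist of the nondegenerate potentials outside all the sets $E_{R,k}$ and $E_{R,k,l}$. It is a dense $G_\delta$ by Baire's theorem. If $U\in\cG$ and $\tilde\theta$ has the same statistics as $\theta$, then $\tilde T=T$ and $\tilde\gamma=\gamma$ by \eqref{M01}. Thus $\tilde U$ is an $R$-competitor of $U$ for every large $R$. It follows that $\tilde U$ has the same Fourier moduli as $U$, and then that $\tau_{\tilde U}=\tau_U$. Lemma~\ref{phase} completes the proof.
\end{proof}

\section{The essential statistics of high order}\label{sec:high}

In this section $T=1$, as \eqref{scale} allows, and $\gamma$ lies in a fixed bounded interval. Constants may depend on that interval and on $\Gamma$. For a unit vector $q$ we put
\[
Z=\int_\TT e^{-U}dx,\qquad \rho=e^{-U}/Z,\qquad f=\partial_qU,\qquad g=\rho f=-\partial_q\rho .
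\]

\subsection{A change of the time variable}

Let $\cL^\dagger$ be the adjoint of $\cL$ in $L^2(\peq)$. Then $f=-(\cL+\gamma)(q\cdot v)=(\cL^\dagger+\gamma)(q\cdot v)$. So the force autocorrelation is
\[
K_q(t)=\EE_{\peq}[f(x(t))f(x(0))]=-(\partial_t+\gamma)^2\,q^\top k_A(t)q .
\]
We expand it in the root mean square displacement $s$ of one coordinate of a free particle. It is defined by
\[
s^2=t^2\int_0^1\!\!\int_0^1e^{-\gamma t|u-u'|}\,du\,du',\qquad s=t+O(t^2).
\]
The kernel $\varpi(u,u')=t^2s^{-2}e^{-\gamma t|u-u'|}$ has integral one and equals $1+O(|s|)$. Choose $s_0\in(0,1]$ so that the inverse function $t(s)$ is holomorphic on $|s|\le s_0$ and satisfies there
\begin{equation}\label{s0}
|t|\le2|s|,\qquad |e^{-\gamma tu}|\le2\quad(0\le u\le1),\qquad|\varpi-1|\le\tfrac12 .
\end{equation}
Define $S_m(q)$ as $(-2)^mm!$ times the coefficient of $s^{2m}$ in the Taylor series of $K_q(t(s))$. It is a linear combination of the numbers $q^\top M_iq$, $i\le2m+2$, with coefficients that depend only on $\gamma$ and $m$. The normalization sends $e^{-s^2|k|^2/2}$ to $|k|^{2m}$.

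A \emph{configuration} is a list $\mathbf k=(k_0,\dots,k_{a+1})$ of elements of $\Gamma^*$ with sum zero, where $a\ge0$. We call $k_0$ and $k_{a+1}$ its \emph{ends}, and put $\kappa_i=k_0+\dots+k_i$ for $0\le i\le a$. Let $\Delta_a$ be the simplex $0=u_0<u_1<\dots<u_a<u_{a+1}=1$. At a point of $\Delta_a$, let $\kappa(u)=\kappa_i$ on $(u_i,u_{i+1})$, and set
\[
p(u)=t\int_0^ue^{-\gamma t(u-u')}\kappa(u')\,du',\qquad
Q=\int_0^1\!\!\int_0^1\kappa(u)\cdot\kappa(u')\,\varpi(u,u')\,du\,du' .
\]
Let $J_m(\mathbf k)$ be $(-2)^mm!$ times the coefficient of $s^{2m}$ in
\begin{equation}\label{J}
J(s;\mathbf k)=\int_{\Delta_a}e^{-s^2Q/2}\prod_{i=1}^a\big(t\,k_i\cdot p(u_i)\big)\,du_1\cdots du_a,\qquad t=t(s).
\end{equation}
For $a=0$ we have $J_m=|k_0|^{2m}$, and for $a>m$ we have $J_m=0$. Duhamel's formula (see Appendix~A) gives
\begin{equation}\label{exp}
S_m(q)=\sum_{\mathbf k}f[k_0]\,U[k_1]\cdots U[k_a]\,g[k_{a+1}]\;J_m(\mathbf k).
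\end{equation}

Put $L=2/s_0$ and $\Lambda=\max_i|\kappa_i|$. We call a configuration \emph{high} if $\Lambda\ge Lm$ and \emph{low} otherwise. The point of the next bound is that, for high configurations, no constant is raised to the power $m$.

\begin{lemma}\label{kernel}
There is a constant $C_0$ such that the following holds for all $m\ge1$. If $\mathbf k$ is high and exactly $\ell$ of its two ends have length at most $\Lambda/2$, then $\ell\le a$ and
\begin{equation}\label{high}
|J_m(\mathbf k)|\le\frac{C_0^{a+1}}{a!}\,\Lambda^{2m}\Big(\frac m\Lambda\Big)^am^{-\ell}\prod_{i=1}^a|k_i| .
\end{equation}
If $\mathbf k$ is low, then $|J_m(\mathbf k)|\le \frac{C_0^{a+1}}{a!}(Lm)^{2m}\prod_{i=1}^a|k_i|$.
\end{lemma}

\begin{proof}
Let $\Lambda'=\max(\Lambda,Lm)$. We apply Cauchy's formula on the circle $s=\sqrt{2m}\,e^{i\vartheta}/\Lambda'$, which lies in $|s|<s_0$. By \eqref{s0},
\[
|t\,k_i\cdot p(u_i)|\le16m|k_i|/\Lambda' .
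\]
The function $1-\kappa(u)\cdot\kappa(u')/\Lambda'^2$ is nonnegative, and its integral over $[0,1]^2$ is
\[
Y=1-\Big|\int_0^1\kappa\,du\Big|^2\Big/\Lambda'^2\in[0,1].
\]
Since $\varpi$ has integral one and $|\varpi-1|\le1/2$, we get $|Q/\Lambda'^2-(1-Y)|\le Y/2$. Consequently
\[
-\tfrac12\Re(s^2Q)\le m\big(1-\tfrac12Y-2(1-Y)\cos^2\vartheta\big)\le m\big(1-\tfrac14Y-\tfrac14\cos^2\vartheta\big).
\]
The mean of $e^{-m\cos^2\vartheta/4}$ over the circle is $O(m^{-1/2})$, and $m!\,e^mm^{-m}=O(m^{1/2})$. Thus
\[
|J_m(\mathbf k)|\le C\Lambda'^{2m}\prod_{i=1}^a\frac{16m|k_i|}{\Lambda'}\int_{\Delta_a}e^{-mY/4}\,du_1\cdots du_a .
\]
The last integral is at most $1/a!$, which settles the low case.

In the high case, the lengths of the ends are $|\kappa_0|$ and $|\kappa_a|$, and some $|\kappa_i|$ equals $\Lambda$. Hence $\ell\le a$. Moreover $Y\ge\int_0^1(1-|\kappa|/\Lambda)\,du$. An end of length at most $\Lambda/2$ contributes at least $u_1/2$, respectively $(1-u_a)/2$, to this lower bound. The integral over $\Delta_a$ is therefore at most $(8/m)^\ell/(a-\ell)!$, and \eqref{high} follows.
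\end{proof}

To sum these bounds, we introduce the following nonnegative even sequences on $\Gamma^*$:
\[
\fa(k)=|f[k]|+|g[k]|,\qquad \fb(k)=|k|\,|U[k]|,\qquad \fe=\sum_{j\ge0}\frac{C_0^j}{j!}\,\fb^{*j},
\]
\begin{equation}\label{ab}
\beta=\fa*\fe,\qquad\alpha(\kappa)=\sum_{|k|>|\kappa|/2}\fa(k)\,\fe(\kappa-k)\le\beta(\kappa).
\end{equation}
Cut a high configuration after the first index $j$ with $|\kappa_j|=\Lambda$. This produces two \emph{groups} of wave vectors, each containing one end, with sums $\kappa=\kappa_j$ and $-\kappa$. Since $a!\ge j!\,(a-j)!$, the sum over each group is bounded by $\beta(\kappa)$. It is bounded by $\alpha(\kappa)$ if the end of the group is required to be longer than $|\kappa|/2$. The low configurations contribute at most
\begin{equation}\label{low}
C_0\|\fa\|_{\ell^1}^2\,e^{C_0\|\fb\|_{\ell^1}}(Lm)^{2m}
\end{equation}
to the sum of the absolute values of the terms in \eqref{exp}.

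\subsection{Regularity from the statistics}\label{sec:reg}

For $\sigma\ge0$ and an integer $d\ge0$, let
\[
P(y)=\sum_{j=0}^d\frac{y^{2j}}{(2j)!},\qquad w(k)=P(2\sigma|k|)^{1/2},\qquad
\|h\|_r^2=\sum_k\langle k\rangle^{2r}w(k)^2|h[k]|^2 .
\]
We use the same norm for sequences. The difference $P-P'$ is a Taylor polynomial of $e^{-y}$ of even degree, so it is positive. Applying this also to the shorter truncations shows that every derivative of $P$ lies between $0$ and $P$ on $[0,\infty)$. Taylor's formula then gives $P(y+y')\le P(y)(P+P')(y')\le2P(y)P(y')$. It follows that
\begin{equation}\label{w}
w(k+l)\le\sqrt2\,w(k)w(l),\qquad|w(k+l)-w(k)|\le\sqrt2\,\sigma|l|\,w(k)w(l).
\end{equation}
By the inequalities of Cauchy--Schwarz and Young, for $r>n/2$ we have
\begin{equation}\label{alg}
\sum_kw(k)|h[k]|\le C\|h\|_r,\qquad\|hh'\|_r\le C\|h\|_r\|h'\|_r,
\end{equation}
with $C$ independent of $\sigma$ and $d$. The combination of statistics adapted to this norm is
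\[
D_r(q)=\sum_{j=0}^d\frac{(2\sigma)^{2j}}{(2j)!}\,S_{j+r}(q).
\]

\begin{lemma}\label{gard}
Let $r\ge r_0$ be an integer and let $B>0$. There are $\sigma_0>0$ and $C$, depending on $r$ and $B$ but not on $d$, with the following property. If $\sigma\le\sigma_0$ and $U\in\cU$ satisfies $\|U\|_r\le B$, then for every unit vector $q$,
\[
C^{-1}\|\partial_qU\|_r^2-C\le D_r(q)\le C\|\partial_qU\|_r^2+C .
\]
\end{lemma}

\begin{proof}
Put $X=\|f\|_r$. By \eqref{alg}, we have $C^{-1}\le\rho\le C$ and
\[
\|\rho\|_r+\|\fa\|_{r-1}+\|\fe\|_{r-1}+\|\beta\|_{r-1}\le C,\qquad\|\fa\|_r\le CX .
\]
In the sum defining $\alpha$ we have $\langle\kappa\rangle\le2\langle k\rangle$, so Young's inequality gives $\|\alpha\|_r\le CX$.

First consider the configurations with $a=0$. Let $\Omega$ be the Fourier multiplier with symbol $|k|^rw(k)$. Since $f$ has mean zero, $\|\Omega f\|_{L^2}$ is comparable to $X$. The contribution of these configurations to $D_r(q)$ is
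\[
\big(\Omega f,\Omega(\rho f)\big)_{L^2}=\int_\TT\rho\,|\Omega f|^2dx+\big(\Omega f,[\Omega,\rho]f\big)_{L^2}.
\]
The first term is comparable to $X^2$. By \eqref{w},
\[
|\Omega(k+l)-\Omega(k)|\le Cw(k)w(l)\big(|l||k|^{r-1}+|l|^r+\sigma|l||k|^r\big).
\]
Since $r-1>n/2$, Young's inequality gives $\|[\Omega,\rho]f\|_{L^2}\le C(1+\sigma X)$.

Next consider the high configurations with $a\ge1$. For $\ell=0,1,2$, the factor $(m/\Lambda)^am^{-\ell}$ is at most $m/\Lambda$, $1/\Lambda$ and $1/\Lambda^2$, respectively. Their contribution to $S_m(q)$ is thus bounded by
\[
C\sum_{\kappa\ne0}|\kappa|^{2m}\left(\frac{m\,\alpha(\kappa)^2}{|\kappa|}+\frac{\alpha(\kappa)\beta(\kappa)}{|\kappa|}+\frac{\beta(\kappa)^2}{|\kappa|^2}\right).
\]
Set $m=j+r$ and sum over $j$ with the coefficients in $D_r$. Using $\alpha\le\beta$ and
\[
\sum_{j=0}^d j\,\frac{(2\sigma|\kappa|)^{2j}}{(2j)!}=\sigma|\kappa|\,P'(2\sigma|\kappa|)\le\sigma|\kappa|\,w(\kappa)^2,
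\]
we obtain the bound
\[
C\big(\sigma\|\alpha\|_r^2+\|\alpha\|_r\|\beta\|_{r-1}+\|\beta\|_{r-1}^2\big)\le C(\sigma X^2+X+1).
\]

By \eqref{low}, the low configurations with $a\ge1$ contribute at most
\[
C\sum_{j\ge0}\frac{(2\sigma)^{2j}}{(2j)!}\big(L(j+r)\big)^{2j+2r},
\]
which is bounded when $eL\sigma\le1/2$. Altogether, $D_r(q)$ differs from $\int\rho|\Omega f|^2$ by at most $C(\sigma X^2+X+1)$. The lemma follows for small $\sigma_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{compact}]
Pass to a subsequence along which the frictions and temperatures converge, and rescale by \eqref{scale}. Take $d=0$, so that $\|\cdot\|_r$ is the $H^r$ norm and $D_r=S_r$. For each $r$, the statistics $S_r(q)$ of the competitors are bounded, because they equal those of a convergent sequence. By Lemma~\ref{gard}, a bound for $\tilde U_\nu$ in $H^r$ implies a bound in $H^{r+1}$. By induction from $r_0$, the sequence is bounded in every $H^r$. It therefore has a subsequence that converges in $\cU$, and the identities between the $M_i$ pass to the limit.
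\end{proof}

\section{The statistics of a wave packet}\label{sec:packet}

We now prove Proposition~\ref{test}. Choose $\xi=\xi_\nu\in\Gamma^*$ with $N=|\xi|\to\infty$ and $\omega_\nu=\xi/N\to\omega$. Set
\begin{equation}\label{packet}
U_\nu=U+\eps\,(\varphi e_\xi+\overline\varphi e_{-\xi}),\qquad\eps=e^{-bN}.
\end{equation}
Here $b\in(0,1]$ is a small constant that will depend only on $R$, $U$ and $\varphi$. We discard finitely many $\nu$ whenever convenient. Then $U_\nu\in\cU$ and $U_\nu\to U$.

Let $\tilde U_\nu$ be as in the proposition, with temperatures $T_\nu$, which we may assume converge to some $T$. By \eqref{scale}, the potentials $V_\nu=U_\nu/T_\nu$ and $\tilde V_\nu=\tilde U_\nu/T_\nu$ have the same statistics at temperature one and at a common friction in $[0,R^{3/2}]$. Also $\|\tilde V_\nu\|_{H^{r_0}}\le R^2$.

\subsection{Uniform bounds for the competitor}

Put $r=r_0+1$. To each integer $m\in[bN/4,bN/3]$ we attach the weight $w=w_{\nu,m}$ whose parameters are given by
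\[
d=m-r_0,\qquad \eps N^r\,\frac{(2\sigma N)^d}{\sqrt{(2d)!}}=1 .
\]
Stirling's formula gives $\sigma=(1+o(1))(m/N)e^{bN/m-1}$, uniformly in $m$. Hence $7m/N\le\sigma\le6b$ for large $\nu$. Keeping only the last term of $P$, we find
\begin{equation}\label{wlow}
\langle k\rangle^{r_0}w(k)\ge\frac{(|k|/N)^m}{\eps N}\qquad\text{for all }k.
\end{equation}
If $|k|=N+O(1)$, each term of $P(2\sigma|k|)$ is at least twice the preceding one. Thus $w(k)\le C/(\eps N^r)$ on the Fourier support of the packet. On the Fourier support of $U$ we use $w(k)\le e^{6|k|}$. It follows that
\begin{equation}\label{true}
\|V_\nu\|_r\le C_1,\qquad\|\partial_qV_\nu\|_r\le C_1\quad\text{for unit vectors }q\perp\xi,
\end{equation}
where $C_1$ does not depend on $b$, $\nu$ or $m$. When $n=1$, statements about $q\perp\xi$ are vacuous.

\begin{lemma}\label{boot}
If $b$ is small enough, then $\tilde V_\nu$ also satisfies \eqref{true}, with another constant, for all the weights $w_{\nu,m}$.
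\end{lemma}

\begin{proof}
Keep $d$ fixed, and replace $\sigma$ by a parameter $\sigma'\in[0,\sigma]$. The bounds \eqref{true} persist. If $b$ is small, the upper bound in Lemma~\ref{gard} shows that the common statistics $D_{r_0}(q)$ of the two potentials are bounded above, uniformly in $\sigma'$ and in the unit vector $q$.

Let $y(\sigma')=\|\tilde V_\nu\|_{r_0}$. This function is continuous, and $y(0)\le R^2$. Suppose that $y(\sigma')\le2R^2+2$. For small $b$, the lower bound in Lemma~\ref{gard} then gives $\|\tilde V_\nu\|_r\le C_2$, with $C_2$ independent of $b$, $\nu$, $m$ and $\sigma'$. For $|k|\le1/\sigma'$ we have $w(k)\le\sqrt{\cosh2}<2$. Splitting the Fourier series at this radius gives
\[
y(\sigma')\le2R^2+\sigma'C_2\le2R^2+1,
\]
provided that $6bC_2\le1$. By continuity this bound holds up to $\sigma'=\sigma$, and so $\|\tilde V_\nu\|_r\le C_2$.

After decreasing $b$ once more, we may apply Lemma~\ref{gard} with the exponent $r$ to both potentials. For $q\perp\xi$ it gives
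\[
\|\partial_q\tilde V_\nu\|_r^2\le C(D_r(q)+C)\le C'\big(\|\partial_qV_\nu\|_r^2+1\big).\qedhere
\]
\end{proof}

We now fix $b$ so that Lemma~\ref{boot} holds and $e^4Lb<3$.

\subsection{The limit of the statistics}

In this subsection $V_\nu$ denotes either of the two sequences, and $V$ denotes its limit in $\cU$. We use only \eqref{true}. By \eqref{wlow}, after passing to a subsequence, the limits
\[
\psi[k]=\lim_\nu\eps^{-1}V_\nu[\xi+k]
\]
exist for all $k$. We regard $\psi$ as a formal Fourier series, and products with it as convolutions of coefficients. Fatou's lemma gives
\begin{equation}\label{fatou}
\sum_ke^{2c\,\omega\cdot k}|\psi[k]|^2<\infty\quad(b/4\le c\le b/3),\qquad\sum_ke^{10b|k|}|V[k]|^2<\infty .
\end{equation}
For the second bound we take $m=\lceil bN/4\rceil$, so that $\sigma\to e^3b/4>5b$.

For a Fourier series $h$ and a complex number $\zeta$, write
\[
h^{\zeta}=\sum_kh[k]\,e^{\zeta\omega\cdot k}e_k ,
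\]
which is the translate $h(x-i\zeta\omega)$. Translation respects products. By \eqref{fatou}, $\psi^\zeta\in L^2$ for $b/4\le\Re\zeta\le b/3$. For $|\Re\zeta|\le b$, the series for $V^\zeta$ converges absolutely, and so does the series for the segment average
\[
\mathcal A_\zeta V=\frac12\int_{-1}^1V^{u\zeta}\,du=\sum_{k\ne0}V[k]\,\frac{\sinh(\zeta\,\omega\cdot k)}{\zeta\,\omega\cdot k}\,e_k .
\]
Below, $Z$ and $\rho$ refer to $V$, while $\rho_\nu$, $f$, $g$ and the sequences in \eqref{ab} refer to $V_\nu$ with $q=\omega_\nu$.

\begin{lemma}\label{limit}
Let $c\in(b/4,b/3)$ and $m=\lfloor cN\rfloor$. The statistics of $V_\nu$ satisfy
\begin{equation}\label{Ic}
\lim_\nu\frac{S_m(\omega_\nu)}{2\eps^2N^{2m+2}}=I(c):=\frac1Z\int_\TT|\psi^c|^2\,e^{-\mathcal A_cV}\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Divide all terms of \eqref{exp} by $\eps^2N^{2m+2}$. Since $\eps^{-2}\le e^{8m}$, the bound \eqref{low} shows that the low configurations contribute $O((e^4Lb/3)^{2m})$, which tends to zero.

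\emph{Step 1: reduction to finitely many configurations.} For a sequence $h$ put
\[
|h|_m^2=(\eps N)^{-2}\sum_\kappa(|\kappa|/N)^{2m}|h(\kappa)|^2 .
\]
By \eqref{wlow}, $|h|_m\le\|h\|_{r_0}$. By \eqref{true} and \eqref{alg}, the sequences $\fa$, $\fb$ and $\beta$ are bounded in $\|\cdot\|_{r_0}$. By \eqref{high}, the absolute values of the high terms sum to at most $C_0|\beta|_m^2\le C$. Each of the two factors $\beta$ is a sum over groups. By the Cauchy--Schwarz inequality, we may discard any family of groups whose contribution to $\beta$ is small in $|\cdot|_m$. We discard four families, choosing large constants $A_1,\dots,A_4$ in this order.

\begin{enumerate}
\item Groups with more than $A_1$ members. They form the tail of an exponential series in the algebra \eqref{alg}.

\item Groups whose sum $\kappa$ satisfies $\big||\kappa|-N\big|>A_2$. Choose $\delta>0$ so that $m_\pm=m\pm\lfloor\delta N\rfloor$ lie in $[bN/4,bN/3]$. The sequence $\beta$ does not depend on $m$, and \eqref{true} holds for the weights $w_{\nu,m_\pm}$. Hence $|\beta|_{m_\pm}\le C$. Comparing $m$ with $m_+$ for $|\kappa|>N$, and with $m_-$ for $|\kappa|<N$, bounds the contribution by $Ce^{-\delta A_2}+o(1)$.

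\item Remaining groups whose second longest member is longer than $A_3$. In Young's inequality, put the factor $\langle\kappa\rangle^{r_0}$ on the longest member. The second longest then contributes $\sum_{|k|>A_3}w(k)(\fa+\fb)(k)\le CA_3^{n/2-r_0}$.

\item Remaining groups whose longest member $\eta$ has a component $\eta^\perp$, orthogonal to $\xi$, longer than $A_4$. Here $\eta$ lies in the shell $\big||\eta|-N\big|\le A_2+A_1A_3$. For $q\perp\xi$, both $\partial_qV_\nu$ and $\partial_q\rho_\nu=-\rho_\nu\partial_qV_\nu$ are bounded in $\|\cdot\|_r$. By \eqref{wlow},
\[
\sum_{\eta\text{ in the shell}}|\eta^\perp|^2\big(|V_\nu[\eta]|^2+|\rho_\nu[\eta]|^2\big)\le C\eps^2 .
\]
On the shell, $(\fa+\fb)(\eta)\le CN(|V_\nu[\eta]|+|\rho_\nu[\eta]|)$. So the contribution is $O(1/A_4)$.
\end{enumerate}

Every group that is left has one member at bounded distance from $\xi$ or $-\xi$, and a bounded number of other members, all of bounded length. Let $\mathcal F_A$ be the set of configurations with $a\le A$ in which one member is within distance $A$ of $\xi$, one is within distance $A$ of $-\xi$, and the others have length at most $A$. We have shown that the absolute sum of the terms outside $\mathcal F_A$ has an upper limit in $\nu$ that tends to zero as $A\to\infty$. We may therefore take the limit term by term, with the offsets from $\pm\xi$ and the other members held fixed. The limiting series converges absolutely by Fatou's lemma.

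\emph{Step 2: the limit of one term.} In $\mathcal F_A$ we have $\Lambda=N+O(1)$. If one of the two long members is not an end, then $\ell\ge1$, and \eqref{high} shows that the normalized term is $O(1/m)$. Changing $\mathbf k$ to $-\mathbf k$ conjugates a term. So it remains to consider
\[
k_0=\xi+k,\qquad k_{a+1}=-\xi-k',\qquad k'=k+k_1+\dots+k_a .
\]
Clearly $f[k_0]/(\eps N)\to i\psi[k]$. For the other end, expand $e^{-V_\nu}$ in its power series. By \eqref{wlow}, $|h[\xi+k']|\le C\eps\|h\|_r$ for every $h$. The estimates used for the first and third families, now in the norm $\|\cdot\|_r$, show that only products with one long wave vector contribute to $\lim\eps^{-1}\rho_\nu[\xi+k']$. This limit is therefore $-(\rho\psi)[k']$. Since $g=-\omega_\nu\cdot\nabla\rho_\nu$, we get
\begin{equation}\label{ends}
\frac{f[k_0]\,g[k_{a+1}]}{\eps^2N^2}\longrightarrow\psi[k]\,\overline{(\rho\psi)[k']} .
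\end{equation}

To evaluate $J_m$, use the circle $s=\sqrt{2m}\,e^{i\vartheta}/N$ and put $z=e^{2i\vartheta}$. On this circle $|t|=O(N^{-1/2})$. Let
\[
\mu=\int_0^1\omega\cdot(\kappa(u)-\xi)\,du=\omega\cdot k+\sum_{i=1}^a(1-u_i)\,\omega\cdot k_i .
\]
Since $\varpi$ has integral exactly one and $\varpi=1+O(|s|)$, we have $Q=N^2+2N\mu+o(N)$. Hence, uniformly in $\vartheta$ and on $\Delta_a$,
\[
s^2Q/2=mz+2cz\mu+o(1),\qquad t\,k_i\cdot p(u_i)=2cz\,u_i\,\omega\cdot k_i+o(1).
\]
By Cauchy's formula, $N^{-2m}J_m$ is the integral of $e^{mz}J(s;\mathbf k)$ against the complex measure
\[
m!\,(-mz)^{-m}e^{-mz}\,\frac{d\vartheta}{2\pi}.
\]
This measure has total mass one. By Stirling's formula its total variation is bounded and concentrates at $z=-1$. Thus
\begin{equation}\label{Jlim}
N^{-2m}J_m\longrightarrow e^{2c\,\omega\cdot k}\int_{\Delta_a}\prod_{i=1}^a\Big(-2c\,u_i\,(\omega\cdot k_i)\,e^{2c(1-u_i)\omega\cdot k_i}\Big)\,du_1\cdots du_a .
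\end{equation}

\emph{Step 3: summation.} By symmetry in $k_1,\dots,k_a$, we may replace the integral over $\Delta_a$ by $1/a!$ times the integral over $[0,1]^a$. Write
\[
e^{2c\,\omega\cdot k}=e^{c\,\omega\cdot k}\,e^{c\,\omega\cdot k'}\prod_{i=1}^ae^{-c\,\omega\cdot k_i}.
\]
For $\lambda=\omega\cdot k_i\neq0$, integration by parts gives
\[
e^{-c\lambda}\int_0^1(-2cu\lambda)\,e^{2c(1-u)\lambda}\,du=e^{-c\lambda}-\frac{\sinh(c\lambda)}{c\lambda}.
\]
Multiplied by $V[k_i]$, this is the Fourier coefficient of $V^{-c}-\mathcal A_cV$ at $k_i$. By \eqref{ends}, \eqref{Jlim} and Parseval's identity, the sum over $a$, $k$ and $k_1,\dots,k_a$ equals
\[
\int_\TT\psi^c\,\exp\big(V^{-c}-\mathcal A_cV\big)\,\overline{\rho^c\psi^c}\,dx .
\]
Since $\overline{\rho^c}=\rho^{-c}=Z^{-1}\exp(-V^{-c})$, this is the real number $I(c)$. The conjugate configurations contribute the same amount.
\end{proof}

\subsection{Separating the envelope from the potential}

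Let $\Psi\in\cU$ solve $\omega\cdot\nabla\Psi=V$. By \eqref{fatou} and the Diophantine condition, the series for $\Psi^\zeta$ converges absolutely for $|\Re\zeta|\le b$, and
\[
\mathcal A_\zeta V=\frac i{2\zeta}\big(\Psi^\zeta-\Psi^{-\zeta}\big).
\]
The function in \eqref{Ic} therefore extends holomorphically to the strip $b/4<\Re\zeta<b/3$ as
\begin{equation}\label{series}
I(\zeta)=\sum_{j\ge0}\frac1{j!}\Big(\frac{-i}{2\zeta}\Big)^jI_j(\zeta),\qquad
I_j(\zeta)=\frac1Z\int_\TT\psi^\zeta\,\overline{\psi^{\bar\zeta}}\,\big(\Psi^\zeta-\Psi^{-\zeta}\big)^jdx .
\end{equation}
On each vertical line in the strip, $|I_j|\le C^{j+1}$. Since $\Psi^{-\zeta}=\overline{\Psi^{\bar\zeta}}$, the binomial theorem and Parseval's identity express $I_j$ as an absolutely convergent sum
\[
I_j(\zeta)=\sum_kB_j(k)\,e^{2\zeta\omega\cdot k}.
\]
The first three coefficients are given by
\begin{align*}
Z\,B_0(k)&=|\psi[k]|^2,\\
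Z\,B_1(k)&=2i\,\Im\big(\overline{\psi[k]}\,(\psi\Psi)[k]\big),\\
Z\,B_2(k)&=2\Re\big(\overline{\psi[k]}\,(\psi\Psi\Psi)[k]\big)-2\,|(\psi\Psi)[k]|^2 .
\end{align*}

\begin{proof}[Proof of Proposition~\ref{test}]
Apply Lemma~\ref{limit} to both sequences along a common subsequence, and mark the quantities of the competitor with a tilde. Since the statistics agree, $I=\tilde I$ on $(b/4,b/3)$, and hence in the whole strip.

We claim that $B_j=\tilde B_j$ for all $j$. Otherwise let $j$ be the first index at which they differ. By \eqref{series},
\[
(I_j-\tilde I_j)(c+iy)=O(1/|y|)\qquad\text{as }|y|\to\infty .
\]
The mean square of this function over $y\in\RR$ is then zero. The frequencies $2\omega\cdot k$ are distinct, so the mean square also equals $\sum_k|B_j(k)-\tilde B_j(k)|^2e^{4c\,\omega\cdot k}$. This is a contradiction.

For the true sequence \eqref{packet} we have $\psi=\varphi/T$ and $\Psi=\Phi/T$. For the competitor we have $\tilde\Psi=\tilde\Phi/T$. Define $\tilde\varphi=T(Z/\tilde Z)^{1/2}\tilde\psi$. The equality $B_0=\tilde B_0$ is \eqref{t0}, and it shows that $\tilde\varphi$ is a trigonometric polynomial. The equalities $B_1=\tilde B_1$ and $B_2=\tilde B_2$ give \eqref{t1} and \eqref{t2}.
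\end{proof}

\section{Concluding discussion}\label{sec:end}

We have shown that, for a generic smooth periodic potential with a known lattice, the short-time statistics of the velocity determine the Langevin model up to translation and point reflection. In this setting the fitting principle of \cite{hlz} is consistent without a parametric ansatz and without observing the position. The linear response then also fixes the nonlinear one, up to a single binary choice. If $\mathcal V[F](t)$ is the mean velocity under a uniform force $F(t)$ of any size, starting from equilibrium, every model with the same linear response predicts either $\mathcal V[F]$ for all $F$, or $-\mathcal V[-F]$ for all $F$.

The result has three limitations. First, genericity is topological. The proof does not decide whether a given potential belongs to $\cG$, and it says nothing about almost every potential under a given probability law. Second, Corollary~\ref{cor} comes with no rate. The argument uses derivatives of arbitrarily high order, while \cite{hlz} found that even the second and third are hard to estimate from data. We therefore do not propose the proof as an algorithm. Third, periodicity is essential to the last step, where it makes the functions $I_j$ almost periodic. Confining potentials on $\RR^n$, including the Morse potential of \cite{hlz}, are not covered. In dimension $n\ge2$ we also use the full autocorrelation matrix, since its transverse entries locate the competitor's packet. We do not know whether its trace is enough to determine a generic potential up to isometry.

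\section*{Appendix A: The expansion of the force autocorrelation}

Here we derive \eqref{exp}. Write $\cL=\cL_0+\mathcal B$, where $\mathcal B=-\nabla U\cdot\nabla_v$. As formal power series in $t$,
\[
e^{t\cL}f=\sum_{a\ge0}t^a\int_{\Delta_a}e^{t(1-u_a)\cL_0}\,\mathcal B\cdots\mathcal B\,e^{t(u_2-u_1)\cL_0}\,\mathcal B\,e^{tu_1\cL_0}f\;du_1\cdots du_a .
\]
On the exponentials $E_{\kappa,p}=e^{i(\kappa\cdot x+p\cdot v)}$ the two operators act by
\[
\cL_0E_{\kappa,p}=\big(i(\kappa-\gamma p)\cdot v-\gamma|p|^2\big)E_{\kappa,p},\qquad
\mathcal BE_{\kappa,p}=\sum_k(k\cdot p)\,U[k]\,E_{\kappa+k,p}.
\]
Start from $f[k_0]E_{k_0,0}$. Under the free evolution, $\kappa$ is constant, $dp/du=t(\kappa-\gamma p)$, and the amplitude decays at the rate $\gamma t|p|^2$. At $u_i$ the wave vector jumps by $k_i$, and the amplitude is multiplied by $(k_i\cdot p(u_i))U[k_i]$. Finally, integration against $f\peq$ gives the factor $g[-\kappa_a]e^{-|p(1)|^2/2}$.

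The equation for $p$ shows that the total damping exponent is
\[
\frac{|p(1)|^2}2+\gamma t\int_0^1|p|^2du=t\int_0^1p\cdot\kappa\,du=\frac{s^2Q}2 .
\]
This gives \eqref{J}. The terms with a given $a$ are $O(t^{2a})$, and each of their Taylor coefficients is a polynomial in the wave vectors. Since $U$ is smooth, each coefficient of the resulting series is an absolutely convergent sum. Substituting $t=t(s)$ and taking the coefficient of $s^{2m}$ proves \eqref{exp}. Convergence of the Taylor series of $K_q$ is not needed.

\section*{Appendix B: The recovery of the Fourier phases}

Here we prove Lemma~\ref{phase}. Let $\phi(k)=\arg U[k]$ and $\tilde\phi(k)=\arg\tilde U[k]$, with $\phi(0)=\tilde\phi(0)=0$. These are odd functions with values in $\RR/2\pi\ZZ$. Put
\[
\Xi(k,l)=\phi(k)+\phi(l)-\phi(k+l),
\]
and define $\tilde\Xi$ in the same way.

Call a pair $(k,l)$ \emph{regular} if $k$, $l$ and $k+l$ are nonzero and distinct up to sign. Call a triple $(k,l,h)$ regular if the same is true of $k$, $l$, $h$, $k+l$, $l+h$ and $k+l+h$. For a regular pair $(k,l)$, the triple $(k,l,h)$ is regular for all but finitely many $h$.

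The hypotheses give $\cos\tilde\Xi=\cos\Xi$. Thus $\tilde\Xi(k,l)=\epsilon(k,l)\,\Xi(k,l)$ on regular pairs, with signs $\epsilon(k,l)=\pm1$. For a regular triple, substitute this into the identity
\[
\tilde\Xi(k,l)+\tilde\Xi(k+l,h)-\tilde\Xi(l,h)-\tilde\Xi(k,l+h)=0 .
\]
The result is an integer relation among six phases of $U$, in which $\phi(l)$ has the coefficient $\epsilon(k,l)-\epsilon(l,h)$. By nondegeneracy, $\epsilon(k,l)=\epsilon(l,h)$.

Given regular pairs $(k,l)$ and $(k',l')$, choose $h$ so that $(k,l,h)$ and $(k',l',h)$ are regular. Then choose $h'$ so that $(l,h,h')$ and $(l',h,h')$ are regular. We obtain
\[
\epsilon(k,l)=\epsilon(l,h)=\epsilon(h,h')=\epsilon(l',h)=\epsilon(k',l').
\]
So the sign is constant. Replacing $\tilde U(x)$ by $\tilde U(-x)$ if necessary, we may assume that it is $+1$.

Now $\chi=\tilde\phi-\phi$ is additive on regular pairs, and trivially on pairs with a zero entry. For arbitrary $k$, $l$ and sufficiently large $h$,
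\[
\chi(k+l)+\chi(h)=\chi(k+l+h)=\chi(k)+\chi(l+h)=\chi(k)+\chi(l)+\chi(h).
\]
Hence $\chi$ is a homomorphism from $\Gamma^*$ to $\RR/2\pi\ZZ$. It has the form $\chi(k)=k\cdot x_0$ for some $x_0\in\TT$, and $\tilde U(x)=U(x+x_0)$. \qed

\end{document}
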